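# Solvability by radicals of some finite element eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous finite element method (FEM) of degree $p$ for $-u''=\lambda u$ on $[0,1]$, with Dirichlet conditions and $n$ uniform elements, leads to a generalized matrix eigenvalue problem (GEVP) with corner-overlapped block-diagonal matrices. Its eigenvalues are known in closed form for low degrees. We prove that, for every $n\ge2$, all the eigenvalues are expressible by radicals if and only if $p\le4$. For $p\ge5$, the dispersion relation has monodromy group $S_p$, so none of its branches is an elementary function of the wavenumber. The proportion of eigenvalues expressible by radicals tends to zero as $n\to\infty$, uniformly in $p\ge5$. Lastly, when $n$ is fixed and $p$ is large enough, no eigenvalue is expressible by radicals, except possibly some of the $p-1$ bubble eigenvalues.

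## 1 Introduction

Linear finite elements on $n$ uniform elements approximate the Dirichlet eigenvalues of the unit interval by

$$\lambda_j=6n^2\,\frac{1-\zeta}{2+\zeta},\qquad \zeta=\cos\frac{j\pi}{n},\qquad j=1,\dots,n-1 .$$

For higher degrees, the stiffness and mass matrices consist of diagonal blocks that overlap at their corners. Deng [4] gave analytical solutions for such matrices with $3\times3$ blocks, which include quadratic elements, and remarked that larger blocks can be handled in the same way. For cubic elements, the eigenvalues found there are $10n^2$, $42n^2$, and the numbers $n^2\Lambda$ with

$$(4+\zeta)\Lambda^3-30(18-\zeta)\Lambda^2+360(32+3\zeta)\Lambda-25200(1-\zeta)=0. \tag{1.1}$$

We ask how far this list of analytical solutions can be continued. Degree $p$ leads to equations of degree $p$, but the Abel–Ruffini theorem does not decide the question, since these equations are far from generic and $\zeta$ takes only special values. Indeed, the outlier-free spline discretizations of the same problem have closed-form eigenvalues for every degree [13].

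The equations themselves have been studied. Thompson and Pinsky [16] analyzed their passing and stopping bands, and Ainsworth [1] expressed the dispersion relation of every degree through Padé approximants. Zlotnik and Zlotnik [18] described the eigenpairs of the GEVP under a nondegeneracy assumption, which they checked for $p\le21$. Further low-degree formulas appear in [5, 6]. We know of no work on the Galois groups of these equations. The closest arithmetic results concern the Bessel polynomials, whose irreducibility and Galois groups over $\mathbb Q$ were studied by Grosswald [10], Filaseta [8], and Filaseta and Trifonov [9].

In this paper, we show that on every uniform mesh with $n\ge2$, the spectrum is expressible by radicals exactly when $p\le4$. We then show that for $p\ge5$ there is no elementary formula in the wavenumber, and that eigenvalues expressible by radicals are rare. The combination of Newton polygons with Jordan's theorem is borrowed from [3, 10]. The new difficulty is that the coefficients lie in cyclotomic fields which vary with the mesh and can be wildly ramified at the primes we need.

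Section 2 factorizes the characteristic polynomial and proves the threshold $p\le4$. Section 3 determines the monodromy group and bounds the number of eigenvalues expressible by radicals. Section 4 collects some remarks and open cases.

## 2 Main results

### 2.1 Notation and problem statement

Let $K$ and $M$ be the exactly integrated stiffness and mass matrices for continuous piecewise polynomials of degree $p\ge1$ on $n\ge2$ uniform elements of $[0,1]$, vanishing at $0$ and $1$. They are positive definite of dimension $np-1$. We study the GEVP

$$Ku=\lambda Mu, \tag{2.1}$$

and write $x=\lambda/(4n^2)$. A number is called *radical* if it is expressible by radicals over $\mathbb Q$.

The reverse Bessel polynomials are

$$Y_m(z)=\sum_{k=0}^m c_{m,k}z^k,\qquad c_{m,k}=\frac{(2m-k)!}{2^{m-k}\,k!\,(m-k)!}\in\mathbb Z .$$

With $x=-z^2$, we write their even and odd parts as $E_m=Q_m(x)$ and $O_m=zP_m(x)$. We use the following classical facts [10], [14, §10.49]. The zeros of $Y_m$ lie in $\operatorname{Re}z<0$. The Legendre polynomials satisfy $L_m^{(j)}(1)=c_{m,m-j}$. There hold

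$$Y_{m+1}=(2m+1)Y_m+z^2Y_{m-1}=(2m+1+z)Y_m-zY_m',$$

$$|Y_m(i\kappa)|^2=W_m(\kappa^2),\qquad W_m(x)=\sum_{k=0}^m\frac{(2m-k)!\,(2m-2k)!}{4^{m-k}\,k!\,((m-k)!)^2}\,x^k .$$

We define $U=xP_pP_{p+1}$, $V=Q_pQ_{p+1}$, $D=U+V$, and

$$F_p(x;t)=U-tV=-(O_pO_{p+1}+tE_pE_{p+1}). \tag{2.2}$$

The first recurrence gives $P_{p+1}Q_p-P_pQ_{p+1}=x^p$, and hence

$$Y_{p+1}(i\kappa)\overline{Y_p(i\kappa)}=D(\kappa^2)+i\kappa^{2p+1}. \tag{2.3}$$

The second then gives $D=(2p+1)W_p-xW_p'$. Thus $D$ has degree $p$ and positive coefficients.

### 2.2 The characteristic polynomial

Let $\mu$ be the odd and $\nu$ the even element of $\{p,p+1\}$. The relation $F_p=0$ below is the dispersion relation of [1], and the form of the factorization is that of [4, 18]. We include a proof, since we need the coprimality and simplicity statements for every $p$.

**Theorem 2.1 (Characteristic polynomial).** *For some constant $c\ne0$,*

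$$\det(K-\lambda M)=c\,Q_\mu(x)P_\nu(x)\prod_{j=1}^{n-1}F_p(x;t_j),\qquad t_j=\tan^2\frac{j\pi}{2n}. \tag{2.4}$$

*The polynomials $U$ and $V$ are coprime, and each $F_p(x;t_j)$ has $p$ simple positive roots.*

*Proof.* Up to a constant, $K-\lambda M$ is assembled from the form $a(u,w)=\int_{-1}^1(u'w'-xuw)$. A *bubble* is a polynomial of degree at most $p$ that vanishes at $\pm1$.

Let $x\ne0$. A polynomial $u$ of degree at most $p$ is $a$-orthogonal to all bubbles if and only if $u''+xu\in\operatorname{span}\{L_p',L_{p+1}'\}$. For $m\in\{p,p+1\}$ and $r=\lfloor(m-1)/2\rfloor$, set

$$u_m=\sum_{j\ge0}(-x)^{r-j}L_m^{(2j+1)},\qquad \phi_m=u_m'+(-x)^{r+1}L_m .$$

Then $u_m''+xu_m=-(-x)^{r+1}L_m'$. Hence these $u$ are exactly the combinations of $u_\mu$, which is even, and $u_\nu$, which is odd. For $\deg w\le p$ we have $\int L_mw'=0$, so integration by parts gives $a(u_m,w)=[\phi_mw]_{-1}^1$. Moreover,

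$$u_\mu(1)=Q_\mu,\qquad \phi_\mu(1)=-xP_\mu,\qquad u_\nu(1)=P_\nu,\qquad \phi_\nu(1)=Q_\nu .$$

The eigenvalue problem on even bubbles is symmetric and definite, of dimension $\deg Q_\mu$. Each eigenfunction is a multiple of $u_\mu$, so the eigenvalues are simple and are the roots of $Q_\mu$. The same holds for odd bubbles and $P_\nu$. Thus each bubble block has determinant proportional to $Q_\mu P_\nu$.

Put $\sigma_e=-xP_\mu/Q_\mu$ and $\sigma_o=Q_\nu/P_\nu$. Eliminating the bubbles leaves a tridiagonal Toeplitz matrix with diagonal entry $\sigma_e+\sigma_o$ and off-diagonal entry $(\sigma_e-\sigma_o)/2=-D/(2Q_\mu P_\nu)$. Its eigenvalues are

$$(1+\cos\theta_j)\sigma_e+(1-\cos\theta_j)\sigma_o=-(1+\cos\theta_j)\frac{F_p(x;t_j)}{Q_\mu P_\nu},\qquad\theta_j=\frac{j\pi}n .$$

This proves (2.4). It follows that each $F_p(x;t_j)$ has degree $p$ and only positive roots.

A common root of $U$ and $V$ would now be a positive root of $D$, which is impossible. So at a root of $F_p(x;t_j)$ we have $UV\ne0$, and the tridiagonal matrix is defined and has a nonzero off-diagonal entry. Its kernel is therefore one-dimensional. Since (2.1) is symmetric and definite, the root is simple. ∎

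We call the $p-1$ eigenvalues given by $Q_\mu P_\nu$ the *bubble eigenvalues*, and the other $(n-1)p$ the *wave eigenvalues*. For example, $p=3$ gives $Q_3=15-6x$ and $P_4=105-10x$, hence $10n^2$ and $42n^2$, while $F_3=0$ is (1.1) with $\Lambda=4x$.

**Remark 2.2.** The same argument shows that the eigenvalues of one element with free ends are simple within each parity, and are the roots of $xP_\mu$ and $Q_\nu$. By Theorem 2.1 and the identity preceding (2.3), the polynomials $Q_\mu,P_\nu,xP_\mu,Q_\nu$ are pairwise coprime. Hence assumption (A) of [18] holds for every degree.

### 2.3 Cycles in the Galois group

A *rational angle* is a number $\theta=j\pi/d\in(0,\pi)$ with $\gcd(j,d)=1$. It occurs in (2.4) whenever $d\mid n$. We put

$$\omega=e^{i\theta},\qquad t=\tan^2\frac\theta2=-\Big(\frac{\omega-1}{\omega+1}\Big)^2,\qquad \mathbb K=\mathbb Q(t)=\mathbb Q(\cos\theta).$$

Let $G=G_p(\theta)\le S_p$ be the Galois group of $F_p(x;t)$ over $\mathbb K$. Since $\mathbb K$ is abelian, a root is radical if and only if $G$ induces a solvable group on its orbit.

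For an odd prime $\ell$, let $v$ be an $\ell$-adic valuation with $v(\ell)=1$. Then $v(t)=0$ unless $d$ is a power of $\ell$. In that case $v(t)=\pm2/\varphi(d)$, with the minus sign for $\theta=\pi/d$.

A term of a polynomial is *dominant* at $v(z)=\rho$ if it has the least valuation there. By the Newton polygon, the number of roots of valuation $\rho$ is the difference between the highest and lowest degrees of dominant terms. Finally, let $\mathcal L_p$ be the set of primes $\ell\ge5$ with $(p+1)/2<\ell\le p$.

**Lemma 2.3 (Cycles).** *Let $\theta$ be a rational angle.*

*(a) If $\ell\in\mathcal L_p$ and $d\ne\ell$, then $G$ contains an $\ell$-cycle.*

*(b) If $\ell\nmid d$ is a prime with $p+2\le\ell\le2p-1$, then some element of $G$ has cycles of lengths $a=(2p+1-\ell)/2$ and $a+1$.*

*Proof.* (a) Let $m\in\{p,p+1\}$. Then $\ell\le m\le 2\ell-1$ and $2m<\ell^2$, so

$$v(c_{m,k})=\lfloor(2m-k)/\ell\rfloor-\lfloor k/\ell\rfloor-\lfloor(m-k)/\ell\rfloor .$$

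Put $b=\max(0,2m+1-3\ell)$, an even number at most $\ell-1$. We read off that

$$v(c_{m,k})=2\ \ (k<b),\qquad v(c_{m,b})=1,\qquad v(c_{m,k})\ge1\ \ (k<b+\ell),\qquad v(c_{m,b+\ell})=0. \tag{2.5}$$

Let $\delta=v(t)/2$ and $\rho=(1+\delta)/\ell$. Since $d\ne\ell$, we have $|\delta|\le1/(\ell(\ell-1))$, and so $\rho>|\delta|$. At $v(z)=\rho$, the only dominant term of $E_m$ is $c_{m,b}z^b$, and that of $O_m$ is $c_{m,b+\ell}z^{b+\ell}$. Indeed, by (2.5), every other term exceeds the corresponding dominant term in valuation by at least one of

$$2\rho,\qquad 1-(\ell-1)\rho=\rho-\delta,\qquad(\ell+1)\rho-1=\rho+\delta,\qquad 2(\rho-\delta).$$

The dominant terms of the two products in (2.2) have equal valuations, and their degrees differ by $2\ell$. Hence $F_p$ has a root $x_0$ with $v(x_0)=2\rho$, and

$$t=Cx_0^\ell(1+\varepsilon),\qquad C\in\mathbb Q,\qquad v(C)=-2,\qquad v(\varepsilon)\ge\rho-|\delta|. \tag{2.6}$$

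Let $\mathbb L$ be obtained by adjoining $\omega$ to the maximal unramified extension of $\mathbb Q_\ell$. Its ramification index is $e=\varphi(\ell^s)$, where $\ell^s\,\|\,d$. It suffices to show that $\ell$ divides $g=[\mathbb L(x_0):\mathbb L]$, because an element of order $\ell>p/2$ in $S_p$ is an $\ell$-cycle.

If $s\le1$, then $e\,v(x_0)=2e/\ell$. If $s\ge2$ and $d=\ell^s$, then $e\,v(x_0)=(2e\pm2)/\ell$. In both cases the denominator is $\ell$, so $\ell\mid g$.

In the remaining case, $s\ge2$, $v(t)=0$, and $\omega=\omega_0(1+\varpi)$. Here $\omega_0\ne\pm1$ has order prime to $\ell$, and $1+\varpi$ has order $\ell^s$, so $\varpi$ is a uniformizer. Let $\mathcal O$ be the valuation ring of $\mathbb L$, and let $\Gamma=(\mathbb L^\times)^\ell(1+\varpi^2\mathcal O)$.

The Eisenstein polynomial of $\varpi$ has constant term $\ell$ and linear coefficient $\ell e/2$, which is divisible by $\ell^2$. Hence $-\ell\in\varpi^e(1+\varpi^2\mathcal O)\subset\Gamma$. The units of $\mathbb Z_\ell$ also lie in $\Gamma$, so $C\in\Gamma$. Since $v(\varepsilon)\ge1/\ell\ge2/e$, taking norms in (2.6) gives $t^g\in\Gamma$.

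In $\mathcal O/\varpi^2=\overline{\mathbb F}_\ell[\varpi]/(\varpi^2)$, every $\ell$-th power is a constant. On the other hand,

$$t\equiv t_0\Big(1+\frac{4\omega_0}{\omega_0^2-1}\,\varpi\Big)\pmod{\varpi^2},\qquad t_0\in\overline{\mathbb F}_\ell^{\times},$$

and the coefficient of $\varpi$ is nonzero. Hence $\ell\mid g$.

(b) For $m\in\{p,p+1\}$, the valuation $v(c_{m,k})$ is $1$ for $k<2m+1-\ell$ and $0$ otherwise. So the roots of $V$ of positive valuation are $a$ roots of valuation $1/a$ and $a+1$ roots of valuation $1/(a+1)$.

At any $v(x)>0$, no term of $P_m$ has smaller valuation than the dominant terms of $Q_m$. Because of the factor $x$ in $U$, the dominant terms of $F_p$ are those of $-tV$ whenever $v(t)\le0$. Thus $F_p$ has roots of the same positive valuations.

Now $\ell$ is unramified in $\mathbb K$ and $\ell>p$, so the inertia group is tame and cyclic. A generator permutes each of the two sets of roots cyclically. ∎

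We use Jordan's theorems [17, Theorems 13.8 and 13.9]. A primitive group of degree $N$ containing a cycle of prime length $\ell$ is $(N-\ell+1)$-transitive, and it contains $A_N$ if $N\ge\ell+3$. We also recall that a solvable primitive group is affine of prime-power degree, and is not $3$-transitive if $N\ge5$.

**Lemma 2.4 (The large orbit).** *Let $G\le S_p$ contain an $\ell$-cycle, where $\ell\ge5$ is prime and $\ell>p/2$. Let $\Omega$ be the orbit containing its support, and let $H$ be the group induced on $\Omega$.*

*(a) $H$ is primitive. It is not solvable if $|\Omega|\ge\ell+2$.*

*(b) Suppose that $H$ is solvable and $\ell\le13$. Then every cycle length in $H$ equals $\ell$ or divides $\ell-1$, and no element of $H$ has cycles of lengths $a$ and $a+1$ with $a\ge2$.*

*Proof.* The order of an imprimitive group of degree $|\Omega|$ has no prime factor above $|\Omega|/2$. This and Jordan's theorem give (a).

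In (b), $|\Omega|$ is $\ell$ or $\ell+1$ and is a prime power. So either $H\le AGL(1,\ell)$, or $\ell=7$ and $H\le A\Gamma L(1,8)$. In $AGL(1,\ell)$, the nontrivial cycles of an element have a common length, which is $\ell$ or a divisor of $\ell-1$. The nontrivial cycle types in $A\Gamma L(1,8)$ are $(1,7)$, $(2,2,2,2)$, $(1,1,3,3)$ and $(2,6)$. ∎

### 2.4 Solvability by radicals

With these cycles available, we can answer the question of the introduction.

**Theorem 2.5 (The threshold).** *Let $n\ge2$. All eigenvalues of the GEVP (2.1) are radical if and only if $p\le4$. Moreover, if $p\ge11$, then $G_p(\theta)$ is not solvable for any rational angle $\theta$.*

*Proof.* For $p\le4$, the factors in (2.4) have degree at most $4$ over an abelian field, so all eigenvalues are radical.

Let $p\ge5$. Since $n$ has a prime factor, it suffices to find, for each prime $d$, one angle with denominator $d$ for which $G$ is not solvable. Steps 1 and 2 apply to arbitrary rational angles and prove the last assertion as well. From Step 3 on, $d$ is prime and $\theta=\pi/d$ unless stated otherwise.

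*Step 1: two primes.* Suppose that $\mathcal L_p$ contains primes $\ell<\ell_1$, both different from $d$. The supports of the two cycles from Lemma 2.3(a) overlap. So $|\Omega|\ge\ell_1\ge\ell+2$, and $H$ is not solvable.

This settles $p\ge17$, where $|\mathcal L_p|\ge3$. The latter is checked directly for $17\le p\le28$. For $p\ge29$, the interval $(p/2,p]$ contains at least four primes [15].

*Step 2: $p=7,8$ and $11\le p\le16$.* Here $|\mathcal L_p|=2$, so we may assume that $d\in\mathcal L_p$. Let $\ell$ be the other element. We postpone $(p,d)=(8,7)$, and apply Lemma 2.3(b) with the prime $\ell'$ below.

| $p$ | 7 | 8 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\mathcal L_p$ | 5, 7 | 5, 7 | 7, 11 | 7, 11 | 11, 13 | 11, 13 | 11, 13 | 11, 13 |
| $\ell'$ | 11 | 11 | 13 | 17 | 17 | 17 | 17 | 19 |
| $a$ | 2 | 3 | 5 | 4 | 5 | 6 | 7 | 7 |

If $H$ is solvable, then one of the cycles of lengths $a$ and $a+1$ lies outside $\Omega$, so $a\le p-\ell$. This leaves $(p,\ell)=(7,5)$ and $(12,7)$. By Lemma 2.4(b), the first case requires the cycle of length $3$ to lie outside $\Omega$, where there are at most two points. The second requires the cycles of lengths $4$ and $5$ to lie outside $\Omega$, where there are at most five points. Both are impossible.

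*Step 3: $(p,d)=(8,7)$.* Work at the prime $7$, where $v(t)=-1/3$ and $\mathbb K$ has ramification index $3$. We use (2.5) with $b=0$, together with $c_{8,8}=1$ and $c_{9,8}=45$.

At $v(x)=1/4$, the terms of degrees $0$ and $8$ in $tV$ are dominant, with valuation $5/3$. All terms of $U$ have valuation at least $7/4$. So all eight roots have valuation $1/4$, and every orbit of $G$ has size divisible by $4$. The orbit of the $5$-cycle therefore has size $8$, and Lemma 2.4(a) applies.

*Step 4: $p=9,10$.* The $3$-adic valuations of $c_{m,0},\dots,c_{m,m}$ are

$$\begin{aligned}m=9:&\quad4,4,4,3,3,3,2,2,2,0,\\ m=10:&\quad4,4,6,3,3,4,2,2,3,0,0,\\ m=11:&\quad5,5,4,5,5,3,3,3,2,1,1,0.\end{aligned}$$

At $v(z)=4/9$, the dominant terms of $Y_m$ have degrees $0,9$ for $m=9,10$, and degrees $2,11$ for $m=11$. If $d\ne3$, then (2.2) shows that $F_p$ has nine roots of valuation $8/9$. Hence a subgroup of $G$ has an orbit of size $9$.

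- If $d\ne3,7$, the orbit of the $7$-cycle has size at least $9$, and Lemma 2.4(a) applies.
- If $d=3$, Lemma 2.3(b), with the prime $11$ for $p=9$ or $13$ for $p=10$, gives an element with cycles of lengths $4$ and $5$. Neither fits outside the orbit of the $7$-cycle, so $H$ is not solvable by Lemma 2.4(b).
- If $d=7$, the fourth power of such an element is a $5$-cycle, lying in an orbit of size $9$ or $10$. The action on this orbit is primitive, since $5>9/2$ in the first case and it is $2$-transitive in the second. By Jordan's theorem it is not solvable.

For the last two steps we record

$$\begin{aligned}Q_5&=945-420x+15x^2,&P_5&=945-105x+x^2,\\ Q_6&=10395-4725x+210x^2-x^3,&P_6&=10395-1260x+21x^2,\\ Q_7&=135135-62370x+3150x^2-28x^3,\quad&P_7&=135135-17325x+378x^2-x^3.\end{aligned}$$

We also use Stickelberger's criterion. Over a finite field of odd order, a separable polynomial has square discriminant exactly when its degree and its number of irreducible factors have the same parity.

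*Step 5: $p=6$.* If $d\ne5$, then $G$ contains a $5$-cycle. If $d=5$, take $\theta=2\pi/5$, so that $t^2-10t+5=0$. At the prime above $19$ where $t\equiv4$,

$$F_6\equiv3\,(x^5-3x^4+9x^3+3x^2+6x-6).$$

The monic quintic has no root in $\mathbb F_{19}$ and has discriminant $16$, so it is irreducible. By Hensel's lemma, $G$ again contains a $5$-cycle.

Now work at the prime $3$. It is unramified in $\mathbb K$, and $v(t)\le0$; note that $t=1/3$ for $d=3$. Substitute $x=3+3y$. Then

$$Q_7/27=-903-4914y+966y^2-28y^3 .$$

The polynomial $Q_6/27\in\mathbb Z[y]$ has constant term $-71$, and $U/3^6\in3\mathbb Z[y]$ has constant term divisible by $27$. So in $F_6/(3^6t)$, the coefficients of $1,y,y^2$ are divisible by $3$, the first exactly once, and that of $y^3$ is a unit. Hence three roots have $v(y)=1/3$, and $G$ has an element of order $3$. By Lemma 2.4(b), $G$ is not solvable.

*Step 6: $p=5$.* We show that $G$ is transitive and contains a transposition, so that $G=S_5$. If $d\ne5$, there is a $5$-cycle. If $d\ne7$, the prime $7$ gives an element of type $(2,3)$, whose cube is a transposition. Two cases remain.

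Let $d=7$, and work at the prime $7$, where $v(t)<0$. The proof of Lemma 2.3(b) still gives two roots of valuation $1/2$ and three of valuation $1/3$. The ramification index of $\mathbb K$ is $3$, so inertia exchanges the first two roots. At $v(x)=1/3$, only the terms of degrees $2$ and $5$ are dominant. After rescaling, the last three roots therefore reduce to the distinct roots of a cubic binomial, and inertia fixes them. This gives a transposition.

Let $d=5$, so that $5t^2-10t+1=0$. At the prime above $11$ where $t\equiv6$,

$$F_5\equiv x\,(x^4-3x^3+6x-3).$$

The quartic has no root in $\mathbb F_{11}$, and its discriminant is the nonsquare $8$. So it is irreducible, and $G$ contains a $4$-cycle. Together with the element of type $(2,3)$, this gives transitivity. ∎

As an example, take $p=5$ and $n=2$. The wave eigenvalues are $\lambda=16x$, where

$$12x^5-2345x^4+107520x^3-1540350x^2+6218100x-3274425=0 .$$

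The Galois group is $S_5$. In particular, the FEM approximation of $\pi^2$, which comes from the root $x\approx0.61685$, is not radical.

## 3 Monodromy and individual eigenvalues

Theorem 2.5 leaves room for formulas that use more than radicals, and for formulas that cover only part of the spectrum. We consider these in turn.

**Theorem 3.1 (Monodromy of the dispersion relation).** *For $p\ge5$, the Galois group of $F_p(x;t)$ over $\mathbb C(t)$ is $S_p$. Consequently, no branch $x(\theta)$ of $F_p(x;\tan^2(\theta/2))=0$ is an elementary function of $\theta$, or is representable by quadratures.*

*Proof.* With $\zeta=\cos\theta=(1-t)/(1+t)$, the relation reads $\zeta=R(x)$, where $R=(V-U)/D$ has degree $p$.

Let $\Phi(\kappa)$ be the continuous argument of $Y_p(i\kappa)Y_{p+1}(i\kappa)$ for $\kappa\ge0$. Since all zeros lie in the left half-plane, $\Phi$ increases strictly from $0$ towards $(2p+1)\pi/2$. The real part of this product is $V-U$, and its modulus is given by (2.3). Hence

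$$R(\kappa^2)=A(\kappa)\cos\Phi(\kappa),\qquad A(\kappa)=\sqrt{1+\kappa^{4p+2}/D(\kappa^2)^2}.$$

As $D$ has degree $p$ and positive coefficients, $A$ increases strictly from $1$.

For $1\le k\le p$, let $I_k$ be the interval on which $|\Phi-k\pi|<\pi/2$, and let $-\beta$ be the minimum of $R$ on $I_1$. Then $\beta>1$, and $A>\beta$ on every later interval. The equation $R=-\beta$ has a multiple root in $I_1$. It also has at least two roots in each $I_k$ with $k$ odd and $3\le k<p$, and at least one in $I_p$ if $p$ is odd. These are $p-2$ further distinct roots. So there is exactly one double root and the others are simple. The local monodromy at $\zeta=-\beta$ is thus a transposition.

The Galois group over $\mathbb Q(t)$ is transitive, because $U$ and $V$ are coprime. It contains $G_p(\pi/2)$ by specialization, and hence an $\ell$-cycle for some $\ell\in\mathcal L_p$. It is therefore primitive, and since it contains a transposition it is $S_p$. The group over $\mathbb C(t)$ is a normal subgroup containing a transposition, so it is $S_p$ too.

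Finally, an algebraic function that is representable by quadratures has a solvable monodromy group [12]. The change of variable $\theta=\arccos\zeta$ is elementary, so the last assertion follows. ∎

For individual eigenvalues, we use two Diophantine results.

- **Dvornicich and Zannier [7, Corollary 1].** Let $f\in\mathbb Q^{ab}[w,y]$ be such that $f(w^m,y)$ is irreducible for all $m\ge1$. Then $f(\omega,y)$ is irreducible over $\mathbb Q^{ab}$ for all but finitely many roots of unity $\omega$.
- **Bugeaud, Evertse and Győry [2, Theorem 2.1].** Let $f\in\mathbb Z[X]$ have degree at least $2$ and no multiple zeros, and let $S$ be a finite set of primes. For each $\epsilon>0$, the largest divisor of $f(p)$ composed of primes in $S$ is $O(p^{1+\epsilon})$ as $p\to\infty$.

**Theorem 3.2 (Radical eigenvalues are rare).**

*(a) Fix $p\ge5$. Then $G_p(\theta)=S_p$ for all but finitely many rational angles. Hence the number of radical eigenvalues of (2.1) is bounded independently of $n$.*

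*(b) Let $p\ge17$, let $\theta$ be any rational angle, and let $\ell^*$ be the largest prime at most $p$ that differs from $d$. Then at most $p-\ell^*$ roots of $F_p(x;t)$ are radical. In particular, if $p\ge17$ is a prime not dividing $n$, no wave eigenvalue is radical.*

*(c) As $n\to\infty$, the proportion of radical eigenvalues of (2.1) tends to $0$, uniformly in $p\ge5$.*

*(d) Fix a finite set $S$ of primes. There is $p_0(S)$ such that $G_p(\theta)\supseteq A_p$ whenever $p\ge p_0(S)$ and all prime factors of $d$ lie in $S$. For such $p$, no wave eigenvalue is radical on any mesh whose $n$ has all its prime factors in $S$.*

*Proof.* (a) Let $\mathbb M$ be the splitting field of $F_p$ over $\mathbb C(\zeta)$. The substitution $\zeta=(w^m+w^{-m})/2$ defines a Galois extension $\mathbb C(w)/\mathbb C(\zeta)$ with solvable group, ramified only over $\pm1$ and $\infty$.

The intersection $\mathbb M\cap\mathbb C(w)$ corresponds to a solvable quotient of $S_p$, so it lies in the quadratic subfield of $\mathbb M$. That subfield is ramified at $-\beta<-1$, where the local monodromy is odd. Hence the intersection is $\mathbb C(\zeta)$, and $F_p$ has group $S_p$ over $\mathbb C(w)$ for every $m$.

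Now take a primitive element of the splitting field over $\mathbb Q(\zeta)$. In its minimal polynomial, which has degree $p!$, substitute $\zeta=(w+w^{-1})/2$ and clear denominators. The Dvornicich–Zannier theorem applies to the result and gives $|G_p(\theta)|=p!$ with finitely many exceptions.

(b) In Step 1 of the proof of Theorem 2.5, we may take $\ell_1=\ell^*$. The orbit $\Omega$ then has at least $\ell^*$ elements, and none of them is radical.

(c) Let $\ell_2$ be the second largest prime at most $p$. For $p\ge17$, part (b) leaves at most $p-1+(n-1)(p-\ell_2)$ radical eigenvalues out of $np-1$. Since $(p-\ell_2)/p\to0$, this handles all large $p$ at once. Part (a) handles the finitely many other degrees.

(d) We adapt Filaseta's method [8]. It suffices to show that $F_p$ is irreducible over $\mathbb K$ for large $p$. Indeed, Lemma 2.3(a) then supplies a cycle of prime length in $(p/2,p-3]$, and Jordan's theorem gives $A_p$.

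By Ingham's bound on prime gaps [11], we have $p-\ell_2\le p^{2/3}$ for large $p$. So by the proof of (b), a reducible $F_p$ has a factor of degree $k$ with $1\le k\le p^{2/3}$. Let

$$T=\{p-k+1,\dots,p\}\cup\{p+2\}.$$

Let $\ell\notin S$ be a prime with $\ell>16k$, and suppose that $\ell^s\,\|\,u$ for some $u\in T$ and $s\ge1$. We claim that

$$\ell^s\log\ell\le X:=8k\log3p. \tag{3.1}$$

First we find a root of large valuation. With $j=m-i$,

$$c_{m,i}=\frac{(i+1)(i+2)\cdots(2m-i)}{2^jj!}=\binom{m+j}{2j}(2j-1)!! .$$

The second form is divisible by $\ell$ when $j\ge\ell$, and the first gives the valuation when $j<\ell$. If $u\le p$, it follows that the lowest terms of both $Y_p$ and $Y_{p+1}$ modulo $\ell$ have degree $u$. If $u=p+2$, then $Y_{p+1}\equiv z^{p+1}$ and $Y_p\equiv z^p+c_{p,p-1}z^{p-1}$, where $c_{p,p-1}$ is a unit.

In either case, (2.2) shows that more than $p-k$ roots of $F_p$ have positive valuation. One of them is a root of the factor of degree $k$. Since $\ell$ is unramified in $\mathbb K$, its valuation is at least $1/k$.

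Next we bound the valuations of all roots from above. Let $m\in\{p,p+1\}$ and $1\le j\le m$. Cancelling even factors in $c_{m,0}/c_{m,j}$ gives

$$v(c_{m,0}/c_{m,j})\le v(j!)+v\Big(\prod_{1\le i\le j/2}(2m+1-2i)\Big)\le\frac{3j}{2(\ell-1)}+\eta\le\frac{2j}\ell+\eta,$$

where $\eta$ is the largest valuation of a factor in the product, or $0$ if the product is empty.

Suppose that $\eta>0$, and write that factor as $2u+w$. Then $w$ is odd, $|w|\le2k+1+j$, and $\ell\mid w$. Since $\ell>16k$, this forces $|w|\le2j$. If $v(w)<s$, then $\eta=v(w)\le2j/\ell$. Otherwise $\ell^s\le2j$, and $\eta\le\log3p/\log\ell$. In all cases,

$$v(c_{m,0}/c_{m,j})\le\sigma j,\qquad\sigma=\frac4\ell+\frac{2\log3p}{\ell^s\log\ell}.$$

For $v(z)>\sigma$, the constant term is thus the only dominant term of $Y_m$, and $F_p\ne0$ by (2.2). Hence $1/k\le2\sigma$, which gives (3.1).

It remains to show that (3.1) cannot hold for all such primes. Each of them divides at most one element of $T$. By (3.1) and Chebyshev's estimate, their total contribution to $\log\prod_{u\in T}u$ is $O(X/\log X)=o(k\log p)$, uniformly in $k$. Let $Z$ be the part of $\prod_{u\in T}u$ composed of primes that lie in $S$ or are at most $16k$. Then

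$$\log Z\ge(1-o(1))(k+1)\log p. \tag{3.2}$$

Following Erdős, for each of the latter primes we discard an element of $T$ divisible by its highest power. Since $T$ lies within $k+2$ consecutive integers, the remaining elements contribute a divisor of $(k+1)!$ to $Z$. Therefore

$$Z\le(k+1)!\,(p+2)^{|S|+\pi(16k)},$$

where $\pi(\cdot)$ counts primes. As $k\le p^{2/3}$ and $\pi(16k)=o(k)$, this contradicts (3.2) for $k\ge k_0(S)$ and large $p$. For each $k<k_0(S)$, the Bugeaud–Evertse–Győry bound gives $Z=O(p^{3/2})$, which also contradicts (3.2) for large $p$. ∎

## 4 Concluding remarks

The formulas for quadratic and cubic elements in [4] extend to quartic elements through (2.4) and Ferrari's method. On a uniform mesh with at least two elements, no higher degree has its whole spectrum expressible by radicals. The reduction to $n-1$ equations of degree $p$ remains valid for all $p$. By Theorem 3.2(a), for fixed $p\ge5$ all but a bounded number of these equations are irreducible with the largest possible Galois group.

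Some cases are left open. We have not studied the Galois groups of $Q_\mu$ and $P_\nu$, which govern the bubble eigenvalues and the mesh with a single element. We have also not determined the exceptional angles in Theorem 3.2(a) or the number $p_0(S)$ in Theorem 3.2(d). In particular, we do not know whether any wave eigenvalue with $p\ge5$ is radical.
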